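# Complete Identification of Variable-Level Effects and Counterfactuals in Cluster DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal knowledge is often available only for groups of variables, while decisions and experiments concern individual variables. Cluster DAGs (C-DAGs) encode such group-level knowledge. Anand, Ribeiro, Tian, and Bareinboim (2023) proved that the ID algorithm is sound and complete in a C-DAG for the effect of whole clusters on whole clusters, given observational data. In this paper, we remove these restrictions on the query and the data. We give necessary and sufficient conditions, checkable in polynomial time, for identifying any conditional effect ($\mathcal L_2$) and the probability of any possible conjunction of counterfactuals ($\mathcal L_3$) from an arbitrary collection of experiments. Both queries and experiments may split clusters, and latent confounding is allowed. The conditions remain complete when some clusters are known to have no internal confounding. With that knowledge, some identifiable effects have no differentiable estimand, and hence no do-calculus derivation. We characterize the joint effects for which this happens and show how to compute them.

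## 1 Introduction

Whether a causal quantity can be computed from data depends on assumptions, which are usually recorded in a causal diagram (Pearl 2000). A full diagram is hard to supply when there are many variables. Anand et al. (2023) therefore proposed grouping the variables into clusters and specifying only the edges between clusters. Their main identification result (Theorem 6 of their paper) is that the ID algorithm, run on this C-DAG, is sound and complete for $P(y\mid do(x))$ when $X$ and $Y$ are unions of clusters and the input is the observational distribution.

However, clusters reflect the limits of an analyst's knowledge, and questions need not respect them. A clinician may group several drugs because she does not know how one prescription influences another. She may still want the effect of one drug, its effect in a subgroup, or the outcome its recipients would have had without it. Her data may include trials that randomized other combinations of these drugs. Neither the questions nor the trials can be expressed in terms of whole clusters.

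Our goal is a complete identification theory for this setting. The contributions are as follows.

1. We characterize the identifiability of $P(y\mid do(x),w)$ for arbitrary sets of variables, given experiments on arbitrary sets of variables *(Theorem 1)*. The theorem of Anand et al. is a special case *(Corollary 1)*.
2. We characterize the identifiability of conjunctions of counterfactuals over individual variables from the same inputs *(Theorem 3)*. At this layer, Anand et al. established soundness for whole clusters.
3. Both criteria allow any clusters to be declared free of internal confounding. Completeness then requires an operation that no formula of the usual kind can replace *(Lemma 2 and Theorem 2)*.

### Related work

For a known diagram, complete methods exist for effects (Tian and Pearl 2002; Shpitser and Pearl 2006; Huang and Valtorta 2006), for effects and conditional effects given experiments (Lee, Correa, and Bareinboim 2019; Kivva et al. 2022, 2023), and for counterfactuals (Shpitser and Pearl 2008; Correa, Lee, and Bareinboim 2021). We use their c-component factorization, hedges, parity constructions, and the idea of consistency across worlds within a c-component. We also use the cancellation of factors of Tian (2004). These results do not settle our problem: a C-DAG represents super-exponentially many diagrams, which can give different answers from the same data.

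Later work on C-DAGs treats cluster-level counterfactuals (Xia and Bareinboim 2024) and calculi for cluster-level effects in cyclic cluster graphs (Ferreira and Assaad 2025; Yvernes et al. 2025a). Yvernes et al. (2025b) distinguish several notions of identifiability over a class of diagrams. Tikka, Helske, and Karvanen (2023) and Nykänen et al. (2026) ask when clustering a known diagram preserves identifiability. To our knowledge, no earlier publication gives a complete criterion for C-DAGs when queries and experiments split clusters.

Experiments that separate pairs of variables are a classical tool for learning graphs under faithfulness or its relaxations (Eberhardt, Glymour, and Scheines 2005; Mazaheri, Zhang, and Uhler 2026). We assume no faithfulness. Our span condition resembles the criterion of Bravo-Hermsdorff et al. (2023) for products of powers in factor models. Kivva, Novik, and Kiyavash (2026) found a different failure of do-calculus, which arises from inputs that record only some of the variables.

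## 2 Preliminaries

**Notation.** $V$ is a finite set of variables. Letters such as $a,b,r,t$ denote its elements, and capitals denote its subsets. Assignments to $V,X,Y,W$ are written $v,x,y,w$. A set is *bidirected-connected* if the bidirected edges among its members connect it.

**Structural causal models.** A model has finite domains, mutually independent exogenous variables $u$, and equations $v_a=f_a(v,u)$. Its diagram contains $b\to a$ when $b$ is an argument of $f_a$, and $a\leftrightarrow b$ when $f_a$ and $f_b$ share an exogenous argument. The diagram is acyclic. Functions may ignore arguments, so a model on a diagram is also a model on every acyclic supergraph. For $S\subseteq V$, put

$$Q[S](v)=P(v_S\mid do(v_{V\setminus S}))=\Pr\big(f_a(v,u)=v_a\text{ for all }a\in S\big).\tag{1}$$

We assume positivity, $Q[V]>0$. By (1), every $Q[S]$ is then positive.

**C-DAGs.** Let $\mathbf C$ be a partition of $V$, and let $G_{\mathbf C}$ be an acyclic graph on $\mathbf C$ with directed and bidirected edges. A diagram is *compatible* with $G_{\mathbf C}$ if an edge joins two distinct clusters exactly when an edge of the same kind and direction joins two of their members (Anand et al. 2023).

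We also allow clusters to be declared *sufficient*. A compatible diagram has no bidirected edge inside a sufficient cluster, although that cluster may be confounded with others. Declaring no cluster sufficient gives exactly the class of Anand et al.

## 3 Split Clusters: Definitions and Properties

The input consists of the tables $Q[S]$ for $S$ in a family $\mathbb S$ of subsets of $V$. Observational data correspond to $S=V$ and need not be available.

**Problem Statement:** A query is *identifiable* if any two compatible models with the same domains and the same inputs give it the same value. The two models may have different diagrams, and domain sizes are not fixed in advance. Given $G_{\mathbf C}$ and $\mathbb S$, which queries are identifiable, and how are they computed?

**Remark 1.** Let $\pi$ specify a linear order within each cluster. Let $G_\pi$ contain every edge permitted by $G_{\mathbf C}$, by $\pi$, and by the sufficiency declarations. Each $G_\pi$ is compatible, and each compatible diagram is a subgraph of some $G_\pi$. It is therefore enough to consider these diagrams.

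For $T\subseteq V$, let $[T]$ be the set of clusters meeting $T$, and let $G_{\mathbf C}[T]$ be the subgraph they induce. For $A\subseteq T$, let $\mathrm{an}_T(A)$ consist of the variables of $T$ whose cluster has a directed path, possibly trivial, to $[A]$ in $G_{\mathbf C}[T]$.

**Definition 1 (Blocks).** The *blocks* of $T$ are its intersections with the bidirected-connected components of $G_{\mathbf C}[T]$. A block is *isolated* if it lies inside one sufficient cluster.

**Remark 2.** Unless $F$ lies inside one sufficient cluster, $F$ is bidirected-connected in $G_\pi$ exactly when $[F]$ is bidirected-connected in $G_{\mathbf C}$. Every bidirected-connected subset of $T$ lies in one block of $T$.

The identities of Tian and Pearl (2002) extend to sets that split clusters.

**Lemma 1 (Factorization over blocks).** *In every compatible model:*

*(a) $Q[T]$ depends only on the clusters in $[T]$ and their parents.*

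*(b) If $A=\mathrm{an}_T(A)$, then $Q[A]=\sum_{v_{T\setminus A}}Q[T]$.*

*(c) $Q[T]$ is the product of $Q[B]$ over its blocks $B$. Moreover, list the nonempty sets $T\cap C$ in topological order as $T_1,T_2,\dots$, and put $T_{\le i}=T_1\cup\dots\cup T_i$. Then*

$$Q[B]=\prod_{i:\,T_i\subseteq B}\frac{Q[T_{\le i}]}{Q[T_{\le i-1}]}.$$

**Definition 2 (Resolving).** Let $\mathbf K\subseteq[S]$ be a bidirected-connected set of clusters, and put $S_{\mathbf K}=S\cap\bigcup\mathbf K$. Starting from $T=S$, repeatedly replace $T$ by the block of $\mathrm{an}_T(S_{\mathbf K})$ containing $S_{\mathbf K}$. We say that $S$ *resolves* $\mathbf K$ if this process stabilizes at $S_{\mathbf K}$. Define

$$\mathcal A(\mathbf K)=\{S_{\mathbf K}: S\in\mathbb S\text{ resolves }\mathbf K\}.$$

This process is the main subroutine of ID, run on $G_{\mathbf C}[S]$. By Lemma 1, each $Q[A]$ with $A\in\mathcal A(\mathbf K)$ follows from the inputs by sums, products, and quotients.

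**Definition 3 (Obtainable sets).** Let $R\neq\emptyset$, with $[R]$ bidirected-connected.

1. If $R$ does not lie inside a sufficient cluster, it is *obtainable* when $R\in\mathcal A([R])$.
2. Suppose $R$ lies inside a sufficient cluster $C$. A variable of $C$ is *covered* if it belongs to some member of $\mathcal A(\{C\})$. Two variables of $C$ are *twins* if they belong to the same members. Then $R$ is *obtainable* when its variables are covered and it contains all their twins.

In the second case we use the following procedure, with the variables outside $C$ held fixed.

> **Peel.** Start with $K_A=Q[A]$ for $A\in\mathcal A(\{C\})$, and $K_\emptyset=1$. Repeat until $C$ is empty.
>
> 1. Choose $a\in C$ such that $K_A/K_{A'}$ does not depend on $v_a$ whenever $A$ and $A'$ both contain $a$ or both omit $a$.
> 2. If some $A$ contains $a$, record $\hat p_a=K_A/\sum_{v_a}K_A$.
> 3. Sum $v_a$ out of each $K_A$ with $a\in A$. Delete $a$ from $C$ and from every $A$.

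**Lemma 2 (Computing obtainable sets).** *In every compatible model, Peel can always make its choice in step 1. Whatever choices it makes, $Q[R]=\prod_{a\in R}\hat p_a$ for every obtainable $R\subseteq C$. Consequently, $Q[R]$ is identifiable for every obtainable set $R$.*

Peel need not recover the true order or the true individual mechanisms. All proofs are in the appendix.

## 4 Variable-Level $\mathcal L_2$-Inferences

### Conditional Effects

Let $X,Y,W$ be disjoint sets of variables with $Y\ne\emptyset$, and put

$$D=\mathrm{an}_{V\setminus X}(Y\cup W).$$

Call a cluster *free* if it meets $D\setminus W$. Form a bipartite graph $\Gamma$ on the blocks of $D$ and the free clusters. A block $R$ is joined to $C$ when $C$ belongs to $[R]$ or is a parent of a member of $[R]$. A block is *relevant* if $\Gamma$ connects it to a cluster in $[Y]$. Let $N$ be the union of the relevant blocks, with $W$ removed.

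**Theorem 1 (Soundness and completeness for conditional effects).** *The effect $P(y\mid do(x),w)$ is identifiable if and only if every relevant block is obtainable. In that case,*

$$P(y\mid do(x),w)=\frac{\sum_{v_{N\setminus Y}}\prod_{R\text{ relevant}}Q[R]}{\sum_{v_N}\prod_{R\text{ relevant}}Q[R]}.\tag{2}$$

*The condition can be checked in time polynomial in $|V|$ and $|\mathbb S|$.*

Taking $\mathbb S=\{V\}$ in Definition 3 gives the following.

**Corollary 1 (Observational data).** *The effect is identifiable from $P(v)$ if and only if every relevant block $R$ is a union of whole clusters and $V$ resolves $[R]$.*

If $X$ and $Y$ are unions of clusters and $W=\emptyset$, every block is relevant and consists of whole clusters. The condition then says that ID succeeds on $G_{\mathbf C}$. When it fails, our proof produces two models on a single compatible diagram. This recovers Theorem 6 of Anand et al.

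### Effects without a Differentiable Estimand

Call an estimand *differentiable* if, for each choice of domains, it is a differentiable function on an open set of tables containing the inputs of all compatible models. Expressions produced by ID or do-calculus have this property, since they consist of sums, products, and quotients of positive entries. Write $\mathbf 1_A$ for the indicator vector of $A$.

**Theorem 2 (Differentiable estimands).** *An identifiable joint effect $P(v_{V\setminus X}\mid do(x))$ has a differentiable estimand if and only if every isolated block $R$ of $V\setminus X$ satisfies*

$$\mathbf 1_R\in\operatorname{span}_{\mathbb R}\{\mathbf 1_A:A\in\mathcal A([R])\}.$$

### Example of Identification with Split Clusters

Let $Z$ be a cluster of covariates, $C=\{a,b,c,d\}$ a cluster of drugs, and $Y$ an outcome cluster. The edges are $Z\to C\to Y$, $Z\to Y$, and $Z\leftrightarrow Y$. We have observational data, a trial on $\{a,b\}$, and a trial on $\{a,c\}$. We ask for the joint effect of $a$ alone.

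The blocks are $Z\cup Y$ and $R=\{b,c,d\}$. The first is obtainable from the observational data. For the second,

$$\mathcal A(\{C\})=\big\{C,\{c,d\},\{b,d\}\big\}.$$

If $C$ is not declared sufficient, the effect is not identifiable. If it is, no two distinct drugs are twins, so the effect is identifiable. However, the vector $(1,-1,-1,1)$ is orthogonal to the three indicator vectors and not to $\mathbf 1_R$. By Theorem 2, no do-calculus derivation gives a formula valid in all compatible diagrams.

## 5 Variable-Level $\mathcal L_3$-Inferences

We now consider an event

$$\gamma=\bigwedge_{\omega}\big[(Y^\omega)_{x^\omega}=y^\omega\big].$$

Each of finitely many *worlds* $\omega$ sets $X^\omega$ to $x^\omega$ and observes a disjoint set $Y^\omega$. Domains must contain the values named in $\gamma$. The event is *possible* if it has positive probability in some compatible model. It is *unanimous* if no variable is observed with two different values.

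Suppose $\gamma$ is unanimous, and put $O=\bigcup_\omega Y^\omega$. Let $n(a)$ be the observed value of $a$ if $a\in O$, and a new symbol $\star$ otherwise. The *profile* $v^\omega$ equals $x^\omega$ on $X^\omega$ and $n$ elsewhere. Put

$$D^\omega=\mathrm{an}_{V\setminus X^\omega}(Y^\omega),\qquad D=\bigcup_\omega D^\omega.$$

We say that $\omega$ *uses* the clusters in $[D^\omega]$.

**Definition 4 (Demands).** If $\omega$ uses $C$, the *demand* of $(\omega,C)$ is the restriction of $v^\omega$ to $C$ and its parent clusters. There is one exception. If $D\cap C$ is an isolated block of $D$, $\omega$ uses no child of $C$, and $Y^\omega\cap C$ is a single variable, then that variable's entry is dropped.

The exception arises because no mechanism needed in that world reads the dropped variable, whatever the order inside $C$.

**Definition 5 (Coherence and pieces).** The *units* are the non-isolated blocks of $D$ and the singletons contained in its isolated blocks. The demands on a unit $R$ are those of the pairs $(\omega,C)$ with $R\cap C\cap D^\omega\ne\emptyset$.

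The event is *coherent* if it is unanimous and any two demands on the same unit agree wherever both are defined. In that case, let $v^R$ be the union of the demands on $R$, completed by $n$. The *pieces* are obtained from the units by merging singletons that lie in the same isolated block and have the same $v^R$.

**Theorem 3 (Soundness and completeness for counterfactuals).** *Let $\gamma$ be possible. Then $P(\gamma)$ is identifiable if and only if $\gamma$ is coherent and every piece is obtainable. In that case,*

$$P(\gamma)=\sum_{v_{D\setminus O}}\ \prod_{R\text{ piece}}Q[R](v^R),\tag{3}$$

*where each $\star$ at a variable of $D\setminus O$ is replaced by its summation value. Other $\star$ entries do not affect the factors. The condition can be checked in time polynomial in $|V|$, $|\mathbb S|$, and the length of $\gamma$.*

The theorem also decides $P(\gamma\mid\delta)$ whenever $\gamma\wedge\delta$ is possible and $P(\delta)$ is identifiable and always positive. This includes factual evidence $\delta$ when observational data are available.

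For example, in the drug C-DAG let $\gamma$ say that the patient took $a$ and would have had outcome $y$ without it. If $C$ is not sufficient, the two demands on $C$ disagree at $a$, so no collection of experiments identifies $P(\gamma)$. If $C$ is sufficient, the factual world drops its entry for $a$. The pieces are then $Z\cup Y$, $\{a\}$, and $\{b,c,d\}$. All are obtainable, so the three available distributions identify the effect of drug $a$ on its recipients.

An impossible event trivially has the identifiable probability zero. Unless $\mathrm P=\mathrm{NP}$, such events must be excluded from the polynomial-time claim; see Halpern (2000) for related satisfiability results.

**Proposition 1 (Impossible events).** *Without the promise that $\gamma$ is possible, deciding identifiability is coNP-hard, even for a single cluster.*

## 6 Conclusions

Knowledge stated at the level of clusters supports a complete identification theory at the level of variables. Our criteria cover conditional effects and counterfactual conjunctions from arbitrary experiments, without enumerating the compatible diagrams. They assume an acyclic cluster graph, positivity, and inputs that record all variables. Completeness is over all finite domains, so known small domains may identify further queries. We have not characterized counterfactuals conditioned on an event whose probability is itself non-identifiable.

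## References

- Anand, T. V.; Ribeiro, A. H.; Tian, J.; and Bareinboim, E. 2023. Causal effect identification in cluster DAGs. *AAAI*.
- Bravo-Hermsdorff, G.; Watson, D. S.; Yu, J.; Zeitler, J.; and Silva, R. 2023. Intervention generalization: A view from factor graph models. *NeurIPS*.
- Correa, J.; Lee, S.; and Bareinboim, E. 2021. Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*.
- Eberhardt, F.; Glymour, C.; and Scheines, R. 2005. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. *UAI*.
- Ferreira, S.; and Assaad, C. K. 2025. Identifying macro causal effects in a C-DMG over ADMGs. arXiv:2504.01551.
- Halpern, J. Y. 2000. Axiomatizing causal reasoning. *JAIR* 12.
- Huang, Y.; and Valtorta, M. 2006. Pearl's calculus of intervention is complete. *UAI*.
- Kivva, Y.; Mokhtarian, E.; Etesami, J.; and Kiyavash, N. 2022. Revisiting the general identifiability problem. *UAI*.
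- Kivva, Y.; Etesami, J.; and Kiyavash, N. 2023. On identifiability of conditional causal effects. *UAI*.
- Kivva, Y.; Novik, A.; and Kiyavash, N. 2026. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.
- Lee, S.; Correa, J.; and Bareinboim, E. 2019. General identifiability with arbitrary surrogate experiments. *UAI*.
- Mazaheri, B.; Zhang, J.; and Uhler, C. 2026. Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816.
- Nykänen, J.; Tabell, O.; Tikka, S.; and Karvanen, J. 2026. Invariance of clustering operations in causal effect identification. arXiv:2610.03101.
- Pearl, J. 2000. *Causality*. Cambridge University Press.
- Shachter, R. D. 1986. Evaluating influence diagrams. *Operations Research* 34.
- Shpitser, I.; and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
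- Shpitser, I.; and Pearl, J. 2008. Complete identification methods for the causal hierarchy. *JMLR* 9.
- Tian, J. 2004. Identifying conditional causal effects. *UAI*.
- Tian, J.; and Pearl, J. 2002. A general identification condition for causal effects. *AAAI*.
- Tikka, S.; Helske, J.; and Karvanen, J. 2023. Clustering and structural robustness in causal diagrams. *JMLR* 24.
- Xia, K.; and Bareinboim, E. 2024. Neural causal abstractions. *AAAI*.
- Yvernes, C.; Devijver, E.; Ribeiro, A. H.; Clausel, M.; and Gaussier, E. 2025a. Relaxing partition admissibility in Cluster-DAGs: A causal calculus with arbitrary variable clustering. arXiv:2511.01396.
- Yvernes, C.; Devijver, E.; Clausel, M.; and Gaussier, E. 2025b. Identifiability in causal abstractions: A hierarchy of criteria. arXiv preprint.

## Appendix: Proofs

Section A.1 proves Lemmas 1 and 2. Section A.2 constructs the models used for completeness. Sections A.3–A.6 prove the theorems and the proposition.

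### A.1 Computing Factors

**Proof of Lemma 1.** Part (a) follows from (1).

For (b), no variable of $T\setminus A$ is a parent of a variable of $A$. For fixed $u$ and fixed values of the other variables, the equations of $T\setminus A$ have exactly one solution. Summing (1) therefore removes those equations.

For (c), different blocks share no exogenous variable. Hence $Q[T']=\prod_B Q[B\cap T']$ for every $T'\subseteq T$. If $T_i\subseteq B$, the $i$th quotient thus equals $Q[B\cap T_{\le i}]/Q[B\cap T_{\le i-1}]$, and the product telescopes. Each $Q[T_{\le i}]$ is a marginal of $Q[T]$ by (b). ∎

**Proof of Lemma 2.** An *ordered model* on a set consists of a linear order and, for each variable $b$, a positive conditional distribution $q_b$ given its predecessors. Write $q_A=\prod_{b\in A}q_b$. We maintain an ordered model on the undeleted variables such that $K_A=q_A$ for all current sets $A$, and

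$$Q[R]=\prod_{a\in R\text{ deleted}}\hat p_a\prod_{b\in R\text{ undeleted}}q_b.$$

Since $C$ is sufficient, the true order and $q_b=Q[\{b\}]$ satisfy this invariant initially. At the start of each round, make the kernels of uncovered variables uniform. This preserves the invariant.

The last variable of the ordered model passes the test in step 1, so a choice exists. Let $a$ be any variable that passes.

*Claim: if $b$ is not a twin of $a$, then $q_b$ does not depend on $v_a$.* This is clear if $b$ is uncovered. Otherwise we can choose $A\ni b$ and $A'\not\ni b$ that both contain $a$ or both omit it. Indeed, if some $A$ contains $b$ but not $a$, take $A'=\emptyset$. If not, every set containing $b$ contains $a$, and some $A'$ contains $a$ but not $b$.

The test says that $q_{A\setminus A'}/q_{A'\setminus A}$ does not depend on $v_a$. For any two values $\alpha,\alpha'$ of $a$, this gives

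$$q_{A\setminus A'}\big|_{\alpha}\;q_{A'\setminus A}\big|_{\alpha'}=q_{A\setminus A'}\big|_{\alpha'}\;q_{A'\setminus A}\big|_{\alpha}.$$

Fix the remaining variables outside $A\triangle A'$. Each side is a positive distribution on $A\triangle A'$, written by the chain rule in the same order. Their factors must coincide, so $q_b|_\alpha=q_b|_{\alpha'}$. This proves the claim.

Now move $a$ to the end of the order by adjacent swaps. By the claim, passing a non-twin changes no kernel. To pass a twin $b$, refactor $q_aq_b$ by Bayes' rule, as in the arc reversal of Shachter (1986). Every $A$, and also $R$, contains both twins or neither, so the invariant is preserved.

Once $a$ is last, step 2 records $q_a$ if $a$ is covered, and step 3 replaces $q_A$ by $q_{A\setminus\{a\}}$. The invariant thus holds for the next round. When $C$ is empty, it is the assertion of the lemma. ∎

### A.2 Hiding a Signal from the Inputs

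We build models by appending coordinates to variables. A *sign* is a coordinate with values $\pm1$. A new coordinate may read fresh exogenous variables, old coordinates of its own variable, and coordinates of its parents. It never influences old coordinates. By (1), appending coordinates multiplies $Q[T](v)$ by the probability that the new equations of $T$ hold at $v$.

A *hedge* for a bidirected-connected set $J$ is a bidirected-connected set $F\supsetneq J$ in which every member of $F\setminus J$ has a child in $F$.

**Lemma 3 (Hidden parity).** *Take a positive model on a diagram $G$, a nonempty bidirected-connected set $J$, and hedges $F_1,\dots,F_k$ for $J$, where $k\geq0$. Let $\mu=\prod_{r\in J}\mu_r$, where $\mu_r\in[-1,1]$ is a function of existing coordinates of $r$ and its parents. Let $|\varepsilon|<2^{-k|J|}$.*

*One can append a sign $s_r$ to each $r\in J$ and, for each $j$, a sign to each member of $F_j\setminus J$, so that every $Q[T]$ is multiplied by*

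$$2^{-m(T)}\Big(1+\varepsilon\,\mu\,s_J\,\mathbb 1[J\subseteq T\text{ and no }F_j\subseteq T]\Big).\tag{4}$$

*Here $s_J=\prod_{r\in J}s_r$, and $m(T)$ counts the new signs in $T$. The result is a positive model on $G$.*

**Proof.** *The hedges.* Treat each hedge $F$ separately, with its own signs and exogenous variables. For $t\in F\setminus J$, choose a child $\mathrm{ch}(t)\in F$. Also choose a bidirected edge $e(t)$ from $t$ to a vertex closer to $J$ in bidirected distance within $F$. Put a uniform exogenous sign $u_t$ on $e(t)$. Call the new sign at $t$ by the name $\beta_t$, and define

$$h_a=\prod_{t:\,\mathrm{ch}(t)=a}\beta_t\prod_{t:\,a\in e(t)}u_t\qquad(a\in F).$$

The equation for $\beta_t$ is $\beta_t=h_t$.

Fix all values $\beta_t$ and put $\rho_t=\beta_th_t$. The equation at $t$ holds exactly when $\rho_t=1$. Each $\rho_t$ involves $u_t$, and otherwise only exogenous signs indexed by vertices farther from $J$. Hence the $\rho_t$ are independent and uniform. In $\prod_{a\in F}h_a$, each $u_t$ occurs twice and each $\beta_t$ once. Therefore

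$$H:=\prod_{r\in J}h_r=\prod_{t\in F\setminus J}\rho_t.$$

Conditional on the equations in $T\cap(F\setminus J)$, the mean of $(1-H)/2$ is thus $0$ if $F\setminus J\subseteq T$, and $1/2$ otherwise. Write $h_{r,j}$ and $H_j$ for these quantities for $F_j$.

*The set $J$.* Choose a bidirected spanning tree of $J$ and a root. On each tree edge $e$, put a uniform exogenous sign $\lambda_e$ and a uniform exogenous *switch* in $\{0,1\}^k$. Give the root one more private uniform switch. If the switches seen by $r$ disagree, let $g_r=0$. If they have a common value $\sigma$, let

$$g_r=\mu_r\prod_{e\ni r}\lambda_e\prod_j h_{r,j}^{\sigma_j},$$

with the extra factor $\varepsilon2^{k|J|}(-1)^{\sum_j\sigma_j}$ at the root. Draw $s_r$ with mean $g_r\in[-1,1]$, using private noise.

*The computation.* Expand $\prod_{r\in T\cap J}(1+s_rg_r)/2$. A nonempty proper subset of $J$ has a tree edge leaving it, and averaging that edge's $\lambda_e$ kills the corresponding term. Only the empty term survives, together with the full term if $J\subseteq T$.

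The full term vanishes unless all $|J|$ switches agree, which has probability $2^{-k(|J|-1)}$. Averaging $\prod_{r\in J} s_rg_r$ over the switches therefore gives

$$\varepsilon\,2^k\mu\,s_J\prod_j\frac{1-H_j}{2}.$$

Conditioning on the hedge equations in $T$, each of which has probability $1/2$ independently, yields (4). This factor is positive because $|\varepsilon\mu|<1$. ∎

**Hiding inside a sufficient cluster.** Let $D\subseteq V$. Suppose $S$ meets every cluster of $\mathbf K$ but does not resolve $\mathbf K$. The process in Definition 2 stops at a set $T$ that is a single block, equals $\mathrm{an}_T(S_{\mathbf K})$, and has $[T]\supsetneq\mathbf K$. Let $E_S$ contain one variable of $T$ from each cluster of $[T]\setminus\mathbf K$. By Remark 2, in every $G_\pi$, the set $J\cup E_S$ is a hedge for any bidirected-connected $J$ with $[J]=\mathbf K$.

Now suppose $D\cap C$ is an isolated block of $D$. Consider the sets $E_S$ for those $S\in\mathbb S$ that meet $C$ without resolving $\{C\}$. Let $\eta(T)$ be $1$ if $T$ contains none of them, and $0$ otherwise. Two properties follow.

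- If $T\subseteq D$, then $\eta(T)=1$. Indeed, each $E_S$ meets a bidirected neighbor of $C$, whereas $D$ does not.
- If $S\in\mathbb S$ meets $C$ and $\eta(S)=1$, then $S\cap C\in\mathcal A(\{C\})$.

To *hide $\mu$ at $a\in C$* means to apply Lemma 3 to $\{a\}$ with the hedges $\{a\}\cup E_S$. Apart from the constant, the factor is $1+\varepsilon\mu s_a\mathbb 1[a\in T]\eta(T)$.

**Two obstructions.** Let $R$ be a non-isolated block of $D$, or a nonempty subset of an isolated block. Suppose $R$ is not obtainable. From a common starting model, we construct models $M^0,M^1$ with the same domains and the same inputs. Throughout, $\varepsilon>0$ is small.

*Case I: $R$ is a non-isolated block, or contains an uncovered variable.* Use an order that puts the variables outside $D$ first in each cluster.

If $R$ is non-isolated, put $J=R$ and $\mathbf K=[R]$. Each $S\in\mathbb S$ containing $R$ contains a hedge for $R$:

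- If there is $t\in S_{\mathbf K}\setminus R$, then $t\notin D$, so $t$ has a child in $R$. Take $R\cup\{t\}$.
- Otherwise $S_{\mathbf K}=R$, so $S$ does not resolve $\mathbf K$. Take $R\cup E_S$.

None of these hedges lies in $D$, since $R$ is a block. Apply Lemma 3 with them. If instead $a\in R$ is uncovered, put $J=\{a\}$ and hide $\mu$ at $a$.

In both situations, call the result $M^1$, and let $M^0$ be the same construction with $\varepsilon=0$. The inputs agree, $[J]=[R]$, and

$$Q^1[T]=Q^0[T]\big(1+\varepsilon\mu s_J\mathbb 1[J\subseteq T]\big)\qquad(T\subseteq D).\tag{5}$$

*Case II: otherwise, there are twins $a\in R$ and $b\in C\setminus R$.* For $M^1$, append a uniform sign $s_b$ and hide $\mu s_b$ at $a$. For $M^0$, append a uniform sign $s_a$ and hide $\mu s_a$ at $b$. The first model requires $b\to a$, and the second requires $a\to b$. In each, the head of this edge must be able to read $\mu$. Apart from a common constant, the factors in $M^1$ and $M^0$ are respectively

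$$1+\varepsilon\mu s_as_b\mathbb 1[a\in T]\eta(T),\qquad 1+\varepsilon\mu s_as_b\mathbb 1[b\in T]\eta(T).\tag{6}$$

They agree on $\mathbb S$, by the second property of $\eta$ and the definition of twins.

### A.3 Proof of Theorem 1

**Soundness.** Lemma 1 gives

$$P(y,w\mid do(x))=\sum_{v_{D\setminus(Y\cup W)}}\ \prod_{R\text{ block of }D}Q[R].$$

The clusters in $[R]$ and their parents lie in $D\cup X$. So, apart from $x$ and $w$, the factor $Q[R]$ depends only on variables of $D\setminus W$ in clusters adjacent to $R$ in $\Gamma$. Every free cluster is adjacent to its own block. Hence the relevant factors involve only $x$, $w$, and $N$, while the other factors involve no variable of $N$.

Since $Y\subseteq N$, the other factors contribute a positive function of $(x,w)$, which cancels on conditioning. This proves (2), and Lemma 2 identifies its factors.

Testing the condition requires graph searches, at most $|V|$ iterations of Definition 2 per block and input, and comparisons of membership patterns. It therefore takes polynomial time.

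**Completeness.** Suppose a relevant block $R_0$ is not obtainable. Choose a path

$$R_0,C_0,R_1,C_1,\dots,R_l,C_l$$

in $\Gamma$ with $C_l\in[Y]$. Order every cluster with $X$ first, then the variables outside $X\cup Y\cup W$, then $Y$, and then $W$. Call this order $\pi$. In $G_\pi$, every variable of $D$ has a directed path within $D$ to $Y\cup W$.

Start with independent uniform signs on all variables. For each $i$, append a uniform sign $z_i$ to the first variable of $C_i\setminus X$. This variable is outside $W$, since $C_i$ is free. Every variable of $D$ in $C_i$, or in a child of $C_i$, can read $z_i$.

Apply the construction of Section A.2 to $R_0$ with $\mu=z_0$. In Case II we have $b\in X$. There, $M^1$ is a model on $G_\pi$, while for $M^0$ we move $b$ to the end of its cluster. The two diagrams agree on $D$. Put $J=\{a\}$ in this case.

Choose $x$ with all signs equal to $+1$. By (5) or (6), $Q^0[D]$ is uniform and $Q^1[D]$ is proportional to $1+\varepsilon z_0s_J$.

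We carry this difference to the query by three extensions, made identically in both models. Each applies Lemma 3 with no hedges and parameter $1/2$, using only edges within $D$. The inputs therefore remain equal.

1. For $i=1,\dots,l$, take $J_i=R_i$ if $R_i$ is non-isolated, and any singleton in $R_i$ otherwise. Apply the lemma to $J_i$ with $\mu=z_{i-1}z_i$.
2. Apply it to one variable of $Y\cap C_l$ with $\mu=z_l$. Call the new sign $z_{l+1}$.
3. For each sign $s$ in $s_J,s_{J_1},\dots,s_{J_l}$, choose a directed path within $D$ from its variable to $Y\cup W$. At each subsequent vertex, apply the lemma with $\mu$ equal to the preceding sign. Call the last sign $\bar s$, with $\bar s=s$ for a trivial path.

Each application contributes a factor $1+\tfrac12m$ to $Q[D]$, where $m$ is a monomial in signs. The product of all these monomials and $z_0s_J$ telescopes to

$$m^*=z_{l+1}\prod_s\bar s,$$

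which is a function of $(y,w)$.

In $M^0$, every monomial contains an even number of the $z_i$. Flipping all the $z_i$ preserves $Q^0[D]$ and $w$, but negates $m^*$. Thus $E^0[m^*\mid do(x),w]=0$ for every $w$.

In $M^1$, expand the product of all factors. Every coefficient is positive, and every monomial has uniform average $0$ or $1$. The term that selects all monomials contributes positively to the mean of $m^*$. Hence $E^1[m^*\mid do(x)]>0$, and $E^1[m^*\mid do(x),w]\neq0$ for some $w$. The conditional effects differ. ∎

### A.4 Proof of Theorem 2

Here $D=V\setminus X$ and every block is relevant. By Theorem 1, each non-isolated block $R$ belongs to $\mathcal A([R])$, so its factor has a differentiable estimand.

Inside a sufficient cluster, $Q[A]=\prod_{a\in A}Q[\{a\}]$. So if an isolated block satisfies $\mathbf 1_R=\sum_A\kappa_A\mathbf 1_A$, then $Q[R]=\prod_AQ[A]^{\kappa_A}$. This proves sufficiency.

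Suppose the span condition fails for an isolated block $R\subseteq C$. Choose $\tau\in\mathbb R^C$ with

$$\sum_{a\in A}\tau_a=0\quad\text{for all }A\in\mathcal A(\{C\}),\qquad\sum_{a\in R}\tau_a=1.$$

Start from independent uniform variables. For each $a\in C$, build a model by putting $a$ last in $C$, appending uniform signs $s_b$ for $b\in C\setminus\{a\}$, and hiding their product at $a$. These models have common domains and satisfy

$$Q[T]=c_T\big(1+\varepsilon s_C\mathbb 1[a\in T]\eta(T)\big),$$

where $c_T>0$ does not depend on $a$ or $\varepsilon$.

Their inputs have the form $q_0+\varepsilon d_a$, and the second property of $\eta$ gives $\sum_a\tau_ad_a=0$. If an estimand had derivative $L$ at $q_0$, differentiation in $\varepsilon$ would give $Ld_a=c_Ds_C\mathbb 1[a\in R]$. Summing with weights $\tau_a$ would give $0=c_Ds_C$, a contradiction. ∎

### A.5 Proof of Theorem 3

Given $\pi$, let $A^\omega\subseteq D^\omega$ consist of $Y^\omega$ and its ancestors in $G_\pi$ with $X^\omega$ deleted. Every cluster used by $\omega$ meets $Y^\omega$ or has a used child. Induction in reverse topological order therefore gives two facts:

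- $[A^\omega]=[D^\omega]$.
- If $\omega$ uses a child of $C$, then $C\setminus X^\omega\subseteq A^\omega$. Otherwise, $A^\omega\cap C$ consists of the variables of $C\setminus X^\omega$ that equal or precede a member of $Y^\omega\cap C$.

**Soundness.** Let $\gamma$ be coherent, and take a model on $G_\pi$. For $a\in D$, write $v^a$ for the assignment of its unit. Then $v^a(a)=n(a)$. If $v^a$ has a $\star$ at a parent of $a$, that parent lies in $D\setminus O$.

If $a\in A^\omega$, then $v^a$ and $v^\omega$ agree on the parents of $a$. Indeed, a dropped variable is last in $A^\omega\cap C$, so it is not a parent of any member of that set.

Fix $u$. In topological order, define $\xi_a=f_a(v^a[\xi],u)$ for $a\in D\setminus O$, where $[\xi]$ denotes substitution for the symbols $\star$. Consider the conditions

$$f_a(v^a[\xi],u)=n(a)\qquad(a\in O).\tag{7}$$

Proceed in topological order. As long as (7) has not failed at an earlier variable, induction shows that each $a\in A^\omega$ takes the value $f_a(v^a[\xi],u)$ in world $\omega$. Hence (7) implies $\gamma$. Conversely, at the first variable where (7) fails, any world observing that variable violates $\gamma$.

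So $\gamma$ is equivalent to (7). Partition this event by the value of $\xi$. Different units share no exogenous variable, so (1) gives

$$P(\gamma)=\sum_{v_{D\setminus O}}\prod_{R\text{ unit}}Q[R](v^R).\tag{8}$$

This identity does not require positivity. Merging singleton factors with equal assignments gives (3), and Lemma 2 identifies its factors. The additional tests are comparisons of profiles, so the condition is checkable in polynomial time.

**Completeness.** We treat the three possible failures in turn.

*1. The event is not unanimous.* Choose domains and an order $\pi$ under which $\gamma$ has positive probability. In one model, let the variables be independent uniform noises. In another, let each $f_a$ be an independent, uniformly random function of the parents of $a$ in $G_\pi$. Every $Q[T]$ is uniform in both. In the first model, $P(\gamma)=0$. In the second, every tuple of functions has positive probability, so $P(\gamma)>0$.

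*2. The event is unanimous but not coherent.* Suppose the demands of $(\omega,C)$ and $(\omega',C')$ on a unit $R$ disagree at $t$. We first find an order and variables $r\in A^\omega$, $r'\in A^{\omega'}$ such that:

- each of $r,r'$ equals $t$ or is a child of $t$;
- a bidirected path $r=r_0,\dots,r_k=r'$, with $k\ge0$, lies in $\bigcup_\nu A^\nu$.

If $R$ is a non-isolated block, put $t$ first in its cluster and choose any $r\in A^\omega\cap C$ and $r'\in A^{\omega'}\cap C'$. The set $R\cap\bigcup_\nu A^\nu$ meets every cluster of $[R]$, so Remark 2 provides the path.

Otherwise $R=\{r\}$, and we take $r'=r$. Here $t\ne r$, because both profiles equal $n(r)$ at $r$. Put $r$ first in $C$, except that $t$ precedes it if $t\in C$. Neither demand drops $t$. Thus each of the two worlds uses a child of $C$ or observes a member of $C\setminus\{t\}$. It follows that $r\in A^\omega\cap A^{\omega'}$.

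Give every variable a *label* and a binary *flag*. Labels are independent and uniform over the variable's named values and $\star$. A named value $c$ is represented by label $c$ and flag $1$.

Put uniform exogenous signs $\lambda_1,\dots,\lambda_k$ on the edges of the path, and a private uniform sign $\lambda_0$ at $r$. For a parameter $\theta\in\{\pm1\}$, impose these checks:

- $r$ checks $\lambda_0=1$, but only when $t$ has label $v^\omega(t)$;
- $r_{i-1}$ always checks $\lambda_{i-1}=\lambda_i$, for $1\le i\le k$;
- $r'$ checks $\lambda_k=\theta$, but only when $t$ has a different label.

A variable's flag is $1$ exactly when its checks succeed and all its parents in $G_\pi$ have flag $1$.

In evaluating $Q[T](v)$, at most one of the two end checks is made. With either end check omitted, the outcomes of the others are independent fair bits. Thus no $Q[T]$ depends on $\theta$.

The event $\gamma$ holds exactly when the labels on $O$ equal $n$ and, in each world $\nu$, all checks made by $A^\nu$ succeed. All middle checks are required. Condition on labels that equal $n$ on $O$. If at most one end check is required, the probability of $\gamma$ does not depend on $\theta$. If both are required, it is $2^{-k-1}$ for $\theta=1$ and zero for $\theta=-1$. Both are required when all labels equal $n$. Hence the two models disagree on $P(\gamma)$.

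Finally, flip each flag independently with a small probability. The models become positive and still agree on every $Q[T]$. By continuity, they still disagree on $P(\gamma)$.

*3. The event is coherent, but a piece $R$ is not obtainable.* Call $\omega$ a *world of $a$* if $a\in D^\omega$. An *exit* of $a\in D\setminus O$ is a variable $a'$ such that, for some world $\omega$ of $a$, either

- $a'\in Y^\omega$ lies in the cluster of $a$, or
- $a'\in D^\omega$ lies in a child of that cluster.

Every $a\in D\setminus O$ has an exit, and every exit satisfies $v^{a'}(a)=\star$. We will select one exit for each such $a$. Following selected exits always leads to $O$.

Start with independent uniform labels as in part 2, and apply Section A.2 to $R$.

In Case I, take $\mu=1$ and select exits arbitrarily. Order each cluster with $V\setminus D$ first, then $D\setminus O$, and then $O$. All edges from variables to their exits are then present.

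In Case II, we have twins $a\in R$ and $b\in C\setminus R$. If $b\notin D$, put $t=a$. Otherwise $v^a\ne v^b$, and we choose a variable $t$ where they differ, taking $t\in\{a,b\}$ if possible. This variable lies in $C$ or in a parent cluster. Let $\mu$ be the indicator that $t$ has label $v^a(t)$.

*Claim: each member of $\{a,b\}\cap(D\setminus O)$ has an exit outside $\{a,b,t\}$.* This is immediate if $b\notin D$. Otherwise, suppose by symmetry that $a\notin O$ has no such exit. Then every world of $a$ uses no child of $C$, and observes in $C$ a nonempty subset of $\{b,t\}\setminus\{a\}$.

If $t\in\{a,b\}$, every world of $a$ observes exactly $b$ in $C$. Its demand drops $b$ and is a demand on both $\{a\}$ and $\{b\}$. Thus $v^a$ and $v^b$ agree away from $b$, and both equal $n(b)$ at $b$. This is a contradiction.

If $t\notin\{a,b\}$, then $v^b(a)=v^a(a)=\star$. So every world of $b$ is a world of $a$. Every such shared world must drop $t$, since $v^a(t)\ne v^b(t)$. In particular, no world observes $b$. Every world of $a$ therefore observes exactly $t$ in $C$ and also drops it. Then $v^a(t)=n(t)=v^b(t)$, again a contradiction. The claim follows.

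Select exits for $a$ and $b$ as in the claim, where needed, and select the other exits arbitrarily. Within a cluster, exit edges run from $D\setminus O$ to $O$. The other edges needed within $C$ run from $\{b,t\}\setminus\{a\}$ to $a$ in $M^1$, and from $\{a,t\}\setminus\{b\}$ to $b$ in $M^0$. Every vertex outside $\{a,b,t\}$ is a source or a sink for these edges, and the claim excludes cycles within $\{a,b,t\}$. So each model, together with the exit edges, fits in some $G_\pi$.

In either case, now append the same flags to both models. For $r\in D$, its flag is $1$ exactly when its label is $n(r)$, all its signs are $+1$, and every variable that selected $r$ as its exit has flag $1$. Variables outside $D$ have flag $1$. The inputs remain equal. Represent a named value $c$ by label $c$, all signs $+1$, and flag $1$.

Apply (8), and follow exits backwards from $O$. In a nonzero term, every variable of $D\setminus O$ must have flag $1$, label $\star$, and all signs $+1$. This assignment satisfies all flag equations, so exactly one term survives.

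In Case I, (5) shows that this term is multiplied by $1+\varepsilon$ in $M^1$. In Case II, (6) gives the same ratio, because $\mu(v^a)=1$, while either $b\notin D$ or $\mu(v^b)=0$. Thus

$$P^1(\gamma)=(1+\varepsilon)P^0(\gamma)>0.$$

Small independent flips of the flags make both models positive, keep their inputs equal, and preserve the disagreement. ∎

### A.6 Proof of Proposition 1

Take a 3-CNF formula in which each clause has three distinct Boolean variables. Use a single cluster containing a context variable $z$, an output $o$, and a pair $a_t,b_t$ for each Boolean variable $t$. Associate the ordered pair $(a_t,b_t)$ with the literal $t$, and $(b_t,a_t)$ with $\neg t$.

For clause $j$, with literal pairs $(p_i,q_i)$ for $i=1,2,3$, add five worlds:

- The base world sets $z=j$, sets all other variables except $q_1,q_2,q_3,o$ to $0$, and observes $o=1$.
- A second world also sets $q_1,q_2,q_3$ to $0$, and observes $o=0$.
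- For each $i$, one world changes the base intervention to $p_i=1$, and observes $q_i=0$.

Suppose the resulting event occurs in a model with order $\pi$. Declare $t$ true when $a_t$ precedes $b_t$. If clause $j$ were false, each $q_i$ would precede $p_i$, and so would equal $0$ in the base world. The first two worlds would then agree on $o$, a contradiction. Hence the formula is satisfiable.

Conversely, take a satisfying assignment. Put $z$ first and $o$ last, and order each pair according to the assignment. In context $z=j$, choose a true literal $i$ and use the equations $q_i=1-p_i$ and $o=q_i$, with all other pair variables equal to $0$. The event holds in this model. It retains positive probability when independent noise is added to make the model positive.

The event is not unanimous. By part 1 of Section A.5, its probability is identifiable exactly when the event is impossible, that is, exactly when the formula is unsatisfiable. ∎
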